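# Average Regret of Single-Input Linear Quadratic Adaptive Controllers up to a Bounded Term: the role of colored excitation and of epochs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colin, Hjalmarsson and Bombois reduce the regret of linear quadratic adaptive control by dividing the horizon $T$ into epochs and designing a colored excitation for each one. We determine how far such designs can go. We consider a single-input system with Gaussian noise and fully unknown state matrices. The regret is averaged against any fixed smooth density on a small ball around a controllable model with nonzero state matrix. We show that the smallest average regret over all causal policies is $\bar\gamma\sqrt T+O(1)$, with $\bar\gamma$ explicit. Certainty equivalence with white excitation in the first two epochs attains this value, so coloring can save only a bounded amount. With at least two states, bounded gains and $L\ge2$ epochs fixed in advance, the optimal regret exceeds $\bar\gamma\sqrt T$ by a term of exact order $T^{2^{1-L}}$, up to an additive constant. Hence $\log_2\log_2T+O(1)$ epochs are necessary and sufficient for a bounded excess.

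*Key words:* Regret minimization, adaptive control, linear quadratic regulator, experiment design, lower bounds

## 1 Introduction

An adaptive linear quadratic (LQ) controller must learn the system that it regulates. Under a fixed state feedback the data reveal only the closed-loop matrix, so the controller has to deviate from the feedback that it believes optimal. When both state matrices are unknown, the resulting regret is of order $\sqrt T$. Certainty equivalence (CE) with white excitation attains this order [7,12], and lower bounds of the same order are given in [12,15]. These bounds differ by multiplicative factors, so they leave a gap of order $\sqrt T$. Exact asymptotics for one CE algorithm are derived in [13]. The structured models that admit logarithmic regret are characterized in [9].

Colin, Hjalmarsson and Bombois [2,3] address the size of the regret through experiment design. Their scheme AF3E [3] holds the controller constant over epochs and adds white noise passed through a finite impulse response (FIR) filter. The filters minimize an approximation of the regret, written as a semidefinite program (SDP). The authors prove that the SDP excites at most the current epoch. In simulations they find that longer filters and shorter epochs help, and they leave the theory of the epoch length open.

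Three questions follow. How far is the best design of this kind from the best causal policy? How much is color worth? How many epochs are needed? Answering them requires the terms of the regret that lie below $\sqrt T$.

We obtain these terms for the actual regret of a single-input system with fully unknown matrices. The regret is averaged over a small ball of systems that does not shrink with $T$ (Assumptions 1 and 2).

- No causal policy has regret below $\bar\gamma\sqrt T-C$ (Theorem 1).
- With at least two states, every policy with $L\ge2$ predetermined epochs and bounded gains pays a further $cT^{2^{1-L}}$, whatever its excitation (Theorem 2).
- A CE scheme with white excitation matches both bounds (Theorem 3).

The optimal excess over $\bar\gamma\sqrt T$ is thus of order $T^{1/2},T^{1/4},T^{1/8},\dots$ for $2,3,4,\dots$ epochs. With enough epochs no logarithmic term remains, although the SDP of [3] predicts one (Proposition 1).

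The closest earlier result of comparable precision that we know is due to Gradina [6]. It gives the sharp constant and the exact Bayes optimum in a scalar model without state dynamics, in which only injected probes are informative. There, a cap on the probe variance costs a term of order $\log T$. In LQ control the changes of the gain are also informative, and our scheme avoids such a term while keeping the excitation variance bounded.

We borrow three ideas. Averaging over smooth densities and integrating by parts in the posterior is Woodroofe's method for adaptive linear models [14]. It is related to the van Trees argument [5,15]. Regressing the inputs on the states to estimate the optimal gain appears in the lower bound of [12]. Grids with $\log\log T$ epochs are known from bandit problems [1,4,11], where they govern the leading rate. Here they govern the remainder.

Section 4 presents the scheme, Section 5 states the theorems and Section 6 draws the consequences for AF3E.

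## 2 Notations

*Vectors and matrices:* $|\cdot|$ is the Euclidean or Frobenius norm, and $|x|_V^2=x^\top Vx$. The $i$-th basis vector is $\mathbf 1_i$. A coordinate matrix is one of the matrices $\mathbf 1_i\mathbf 1_l^\top$.

*Probability:* $\mathbb E_\theta$ is the expectation for a given system $\theta$. The symbols $\mathbb E$ and $\mathbb P$ include the average over $\theta$, and $\|X\|_\nu=(\mathbb E|X|^\nu)^{1/\nu}$.

*Constants:* $c$ and $C$ are positive constants that may change from line to line. They may depend on the fixed data $Q,R,\Theta,\lambda,k_{\max},\varepsilon$ introduced below. They never depend on the horizon, the epochs or the policy.

## 3 Context

### 3.1 System and regret

Consider
$$x_{t+1}=Ax_t+Bu_t+e_t,\qquad x_1=0,$$
with a measured state $x_t\in\mathbb R^n$, a scalar input and independent noises $e_t\sim\mathcal N(0,I)$. Any known positive definite noise covariance reduces to this case by a change of coordinates. All entries of $\theta=(A\ \ B)$ are unknown, as in the numerical example of [3]. The stage cost is $J_t=x_t^\top Qx_t+Ru_t^2$ with $Q\succ0$ and $R>0$.

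Let $P$ be the stabilizing solution of the Riccati equation. Define the following functions of $\theta$:
$$\beta=R+B^\top PB,\qquad k=A^\top PB/\beta,\qquad F=A-Bk^\top,\qquad \Gamma=F\Gamma F^\top+I,$$
$$G=F^\top P/\beta,\qquad s=\sqrt{\operatorname{tr}(G^\top\Gamma G)},\qquad \gamma=2\beta s=2\sqrt{\operatorname{tr}\big(P(\Gamma-I)P\big)}.$$
The ideal input is $-k^\top x_t$. Denote by $\tilde x_t$ and $\tilde J_t$ the state and cost that it produces with the same noise. As in [3], the regret is
$$r(T,\theta)=\sum_{t=1}^T\mathbb E_\theta[J_t-\tilde J_t].$$

### 3.2 Policies

A *policy* chooses $u_t$ from $x_1,\dots,x_t$ and a random seed independent of $\theta$ and of the noise. It may know $T$. We write $\mathcal D(t)$ for the $\sigma$-field generated by the seed and $x_1,\dots,x_{t+1}$.

An *$L$-epoch policy* has deterministic times $0=t_0<t_1<\dots<t_L=T$ and applies
$$u_t=-k_j^\top x_t+v_t,\qquad t_{j-1}<t\le t_j .$$
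The gain $k_j$ and the whole excitation sequence of epoch $j$ are $\mathcal D(t_{j-1})$-measurable. We require $|k_j|\le k_{\max}$, but the gains need not be stabilizing or of CE type. The excitation is arbitrary: it may be a pulse, a multisine or filtered noise of any order, redesigned at each epoch. AF3E belongs to this class as long as its gains are kept bounded.

## 4 A scheme with white excitation

### 4.1 Pre-requirements

**Assumption 1.** The system lies in a known closed ball $\Theta$. Its center $\theta_c=(A_c\ \ B_c)$ is controllable and has $A_c\ne0$. Its radius is positive and below a threshold that depends only on $\theta_c,Q,R$.

The threshold is specified in Appendix A.1. It ensures in particular that every CE gain computed from $\Theta$ stabilizes every system in $\Theta$. We fix any $k_{\max}\ge\max_\Theta|k|$.

**Assumption 2.** $\lambda$ is a $C^2$ probability density with compact support in the interior of $\Theta$.

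We study
$$\bar r(T)=\int r(T,\theta)\lambda(\theta)\,d\theta,\qquad \bar\gamma=\int\gamma(\theta)\lambda(\theta)\,d\theta .$$
A lower bound needs some average or supremum over $\theta$, since a constant gain has zero regret on the system for which it is optimal. The policies in our lower bounds may know $\lambda$. The scheme below does not use it.

### 4.2 Design by intervals

Fix $\varepsilon\in(0,1]$, small enough in terms of $\Theta,Q,R$ (Appendix D, Part 1). Let $2\le L\le L_T:=\lceil\log_2\log_2T\rceil+1$ and $\omega_j=2^{j+1-L}$. Choose integers with
$$\varepsilon\sqrt T\le t_1\le2\varepsilon\sqrt T,\qquad \omega_j\sqrt{Tt_j}\le t_{j+1}\le2\omega_j\sqrt{Tt_j}\quad(1\le j\le L-2),\qquad t_L=T. \tag{1}$$
This sequence is increasing for large $T$. Indeed, $\omega_1\ge1/\log_2T$ gives $t_1<\omega_1^2T$. Moreover $t_j<\omega_j^2T$ implies $t_j<t_{j+1}<\omega_{j+1}^2T$, and $\omega_{L-1}=1$.

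**Algorithm 1.**

1. In epoch 1, use the gain $k(\theta_c)$ and white Gaussian excitation of variance 1.
2. After each epoch $j$, compute the least-squares estimate $\hat\theta_j$ over $\Theta$ from all past data. Use the gain $\hat k_j=k(\hat\theta_j)$ in epoch $j+1$.
3. In epoch 2, use white Gaussian excitation of variance
$$\frac1{t_2-t_1}\Big(s(\hat\theta_1)\sqrt T-\sum_{t\le t_1}(u_t+\hat k_1^\top x_t)^2\Big)_+ .$$
4. In later epochs, use no excitation.

### 4.3 Rewriting of the regret

Put $w_t=u_t+k^\top x_t$ and $W=\sum_{t\le T}w_t^2$. Apart from end effects, the regret is $\mathbb E[\beta W]$. Let $V=\sum_{t\le T}x_tx_t^\top$. Let $\bar k$ minimize $\sum_{t\le T}(u_t+q^\top x_t)^2$ over $q$, and let $S$ be the minimum. Then
$$W=S+|k-\bar k|_V^2. \tag{2}$$
The quantity $S$ is the information collected about $B$. It counts the changes of the gain as well as the external excitation. The vector $\bar k$ is an estimate of $k$, so one expects the second term to be at least $s^2T/S$ on average. The sum is smallest at $S=s\sqrt T$, which suggests the leading term $\gamma\sqrt T$.

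An error in an early gain is therefore not lost: it contributes to $S$ and replaces excitation of the same cost. What matters is that $S$ ends near $s\sqrt T$ and that $\bar k$ ends near the final estimate of $k$. The number of epochs limits how well the second goal can be met.

## 5 Theoretical results

**Theorem 1** (All causal policies). Under Assumptions 1 and 2, every policy satisfies, for all $T$,
$$\bar r(T)\ge\bar\gamma\sqrt T-C.$$

PROOF. See Appendix B. ■

The next result is the main lower bound. Its constants are uniform in $L$, so $L$ may grow with $T$.

**Theorem 2** (The cost of epochs). Let $n\ge2$. Under Assumptions 1 and 2, for all $T$ and $L\ge2$, every $L$-epoch policy satisfies
$$\bar r(T)\ge\bar\gamma\sqrt T+c\,T^{2^{1-L}}-C .$$

PROOF. See Appendix C. ■

**Theorem 3** (White excitation attains both bounds). Under Assumptions 1 and 2, there is $T_0$ such that, for all $T\ge T_0$, $2\le L\le L_T$ and grids (1), Algorithm 1 satisfies
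$$\bar r(T)\le\bar\gamma\sqrt T+C\,T^{2^{1-L}}.$$

PROOF. See Appendix D. ■

For $L=L_T$ we have $T^{2^{1-L}}\le2$. Theorems 1 and 3 therefore give
$$\inf_{\text{policies}}\bar r(T)=\bar\gamma\sqrt T+O(1).$$
For $n\ge2$, Theorem 2 shows that a bounded excess requires $L\ge\log_2\log_2T-O(1)$.

## 6 Consequences for AF3E

### 6.1 Effect of the color

Algorithm 1 with $L=L_T$ uses only white excitation, and no policy improves on it by more than a constant independent of $T$. This covers FIR filters of any order, even one that grows with $T$. For $n\ge2$ and a fixed number of epochs, color cannot change the order $T^{2^{1-L}}$ of the excess.

**Remark 1.** Our constants are not explicit and may be large. The results are compatible with the gains of a few percent reported in [3] at $T=10^5$. They show that the gain over the best white design remains bounded as $T$ increases.

### 6.2 Effect of the epoch length

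The epochs in [3] have a common length $N$. For this choice the critical scale is $\sqrt T$.

**Corollary 1.** Let Assumptions 1 and 2 hold, let $T$ be large, and let all epochs have length $N$. If $N\le\varepsilon\sqrt T$, the optimal average regret is $\bar\gamma\sqrt T+O(1)$. If $N\ge C\sqrt T$ with $C$ large enough, it is at least $\bar\gamma\sqrt T+cN$.

PROOF. In the first case, the times in (1) with $L=L_T$ can be taken to be multiples of $N$. Algorithm 1 then belongs to the class, and Theorems 1 and 3 apply. In the second case, $k_1$ is independent of $\theta$, and $k$ is not constant on $\{\lambda>0\}$ by Lemma 1. For $2\le t\le N$, the fresh noise $e_{t-1}$ gives $\mathbb Ew_t^2\ge\mathbb E|k_1-k|^2\ge c$. Lemma 2 yields $\bar r(T)\ge cN-C$, and the claim follows. ■

### 6.3 Accuracy of the design criterion

The SDP of [3] charges for the errors of the future gains. It does not credit the information that their changes provide, and this omission is visible in its value.

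**Proposition 1.** Let $n\ge2$, $N\le\sqrt T$, and let Assumption 1 hold. Evaluate the SDP (19) of [3] at the first interval, at a model $\theta\in\Theta$, with a fixed initial covariance $\mathbf P_{init}\succ0$ and any FIR order. The regret that it predicts, namely $N$ times its value, is at least $\gamma(\theta)\sqrt T+c\log T-C$. Here the constants may depend on $\mathbf P_{init}$.

PROOF. See Appendix E. ■

On average over $\theta$, Algorithm 1 with $L=L_T$ thus does better than the optimum of the design criterion, by an amount that tends to infinity.

## 7 Conclusion and future directions

For single-input systems and regret averaged over a small ball, control by epochs with early white excitation is optimal up to a bounded term. With at least two states, the order of the loss from using few epochs is determined exactly, and color cannot reduce it.

Several cases remain open. Theorem 3 is an average statement, and we do not prove the same remainder for each individual $\theta$. Theorem 2 does not cover epochs whose ends depend on the data. It also excludes $n=1$, where Lemma 1(ii) fails. Multiple inputs and output feedback are not treated.

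## A Preliminaries

In the lower bounds we may assume that $\bar r(T)$ is finite. We may also assume that $T$ is large, since bounded horizons are covered by increasing $C$.

### A.1 Sensitivity of the gain

Near a controllable pair, $P$ is a smooth function of $\theta$ [10]. Part (i) below is a standard computation; see also [12].

**Lemma 1.** Let $(A,B)$ be controllable with $A\ne0$. Then $G\ne0$ and $s>0$. Put $g=G/s$.

(i) The derivative of $k$ in the direction $(\dot A\ \ \dot B)$ is $H[\dot A-\dot Bk^\top]+G\dot B$, where
$$\beta H[\Delta]=\Delta^\top PB+F^\top\Pi B,\qquad \Pi-F^\top\Pi F=\Delta^\top PF+F^\top P\Delta .$$

(ii) If $n\ge2$, there is $\kappa>0$ such that, for all $a\in\mathbb R$ and $y\in\mathbb R^n$, some coordinate matrix $\Delta$ satisfies
$$|aH[\Delta]-g\Delta y|\ge2\kappa(|a|+|y|).$$

PROOF. We have $Rk=F^\top PB$ and $P=Q+Rkk^\top+F^\top PF$. If $F=0$, then $k=0$ and $A=0$. Hence $G\ne0$.

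Put $\Delta=\dot A-\dot Bk^\top$, so that $\dot F=\Delta-B\dot k^\top$. When the second identity is differentiated, the terms in $\dot k$ cancel because of the first, and $\dot P=\Pi$. Differentiating the first identity then gives (i).

For (ii), by homogeneity and compactness it suffices to show that $aH[\Delta]=G\Delta y$ for all $\Delta$ forces $(a,y)=0$. If $a=0$, this follows from $G\ne0$. Otherwise scale so that $a=1$.

Suppose that $F^\top p=0$ for some $p\ne0$. The choice $\Delta=P^{-1}pp^\top$ gives $\Pi=0$ and $p^\top B=0$. Then $p^\top A=0$, which contradicts controllability.

Suppose that $F$ is invertible. Then $\Omega=F^\top P\Delta$ ranges over all matrices. With $b=F^{-1}B\ne0$, the equation reads $\Pi b=\Omega(y+b)$. Skew-symmetric $\Omega$ give $\Pi=0$, hence $y+b=0$ because $n\ge2$. The choice $\Omega=I$ then gives $\Pi\succ0$ and $\Pi b=0$, a contradiction. ■

The radius in Assumption 1 is taken so small that the following hold.

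- Every $\theta\in\Theta$ is controllable and has $A\ne0$.
- In one fixed norm, all matrices $A-Bk(\theta')^\top$ with $\theta,\theta'\in\Theta$ are contractions with a common factor below 1.
- If $n\ge2$, the operators $H$ and $g$ stay within $\kappa=\kappa(\theta_c)$ of their values at $\theta_c$, in operator norm.

For $n\ge2$ and each $(a,y)$, there is consequently a coordinate matrix $\Delta$ such that
$$\big|a\big(k(\theta')-k(\theta)\big)-h\,g(\theta')\Delta y\big|\ge\kappa h(|a|+|y|) \tag{A.1}$$
whenever $h>0$ and both $\theta$ and $\theta'=\theta+(h\Delta\ \ 0)$ lie in $\Theta$.

### A.2 End effects

Let $W(t)=\sum_{i\le t}w_i^2$. Since $x_{t+1}=Fx_t+Bw_t+e_t$ and $F$ is stable,
$$\sum_{i\le t+1}|x_i-\tilde x_i|^2\le CW(t). \tag{A.2}$$

**Lemma 2.** With $T'=T-\lceil\sqrt T\rceil$,
$$(1-C/T)\,\mathbb E[\beta W(T')]-C\le\bar r(T)\le\mathbb E[\beta W(T)]+C .$$

PROOF. Completing the square gives
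$$\sum_{i\le t}\mathbb E_\theta J_i=\beta\,\mathbb E_\theta W(t)+t\operatorname{tr}P-\mathbb E_\theta|x_{t+1}|_P^2 .$$
The ideal cost therefore lies between $T\operatorname{tr}P-C$ and $T\operatorname{tr}P$, and the upper bound follows.

Let $P_i$ be the Riccati iterates with $P_0=0$. As in [8], $P_i\succeq aP$ with $a\in[0,1]$ implies $P_{i+1}\succeq aP+(1-a)Q$. Since $Q\succeq cP$, we get $P_i\succeq(1-e^{-ci})P$. With $h=T-T'$, the last $h$ steps cost at least $\mathbb E_\theta|x_{T'+1}|_{P_h}^2+\sum_{i<h}\operatorname{tr}P_i$. Adding the identity above at $t=T'$ gives
$$r(T,\theta)\ge\beta\,\mathbb E_\theta W(T')-e^{-ch}\mathbb E_\theta|x_{T'+1}|_P^2-C .$$
Finally, (A.2) gives $\mathbb E_\theta|x_{T'+1}|^2\le C(1+\mathbb E_\theta W(T'))$. ■

We have $\sqrt{T'}=\sqrt T-O(1)$, and truncating a policy does not add epochs. A single remaining epoch can be split in two. It thus suffices to prove Theorems 1 and 2 with $\mathbb E[\beta W]$ in place of $\bar r(T)$. Both bounds are immediate if $R\,\mathbb EW>(\bar\gamma+1)\sqrt T$, so we may assume
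$$\mathbb EW\le C\sqrt T. \tag{A.3}$$

### A.3 Data sums and integration by parts

With sums over $i\le t$, define $V(t)=\sum x_ix_i^\top$, $\Xi(t)=\sum e_ix_i^\top$ and, for $q\in\mathbb R^n$,
$$S(t,q)=\sum(u_i+q^\top x_i)^2,\qquad y(t,q)=\sum x_i(u_i+q^\top x_i),\qquad \xi(t,q)=\sum e_i(u_i+q^\top x_i).$$
When $V(t)\succ0$, the minimizer $\bar k(t)$ of $S(t,\cdot)$ satisfies
$$y(t,q)=V(t)(q-\bar k(t)),\qquad S(t,q)=S(t,\bar k(t))+|q-\bar k(t)|_{V(t)}^2 .$$

The ideal state is a stable Gaussian process, so for every $\nu<\infty$
$$\Big\|\sum_{i\le t}\tilde x_i\tilde x_i^\top-t\Gamma\Big\|_\nu\le C_\nu\sqrt t, \tag{A.4}$$
and this also holds conditionally on $\theta$. Put $Y(t)=W(t)+|\sum_{i\le t}\tilde x_i\tilde x_i^\top-t\Gamma|$. By (A.2) and the Cauchy–Schwarz inequality,
$$|V(t)-t\Gamma|\le C\big(\sqrt{tY(t)}+Y(t)\big),\qquad \operatorname{tr}V(t)\le C(t+Y(t)). \tag{A.5}$$
Under (A.3), $\mathbb EY(t)\le C\sqrt T$.

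For fixed data, $e_i=x_{i+1}-Ax_i-Bu_i$ is a function of $\theta$. The posterior density given $\mathcal D(t)$ is proportional to $\lambda\ell$, where $\ell=(2\pi)^{-nt/2}\exp(-\frac12\sum_{i\le t}|e_i|^2)$. We shall use
$$\mathbb E[1/\lambda]\le\operatorname{vol}\Theta,\qquad|\nabla\lambda|^2\le C\lambda. \tag{A.6}$$
The second inequality holds for any nonnegative function with bounded second derivatives.

**Lemma 3** (Stein's identity, cf. [14]). Let $q$ be bounded and $\mathcal D(t)$-measurable. Let $\partial_i$ be the derivative in the direction $(\mathbf 1_iq^\top\ \ \mathbf 1_i)$, and let $\xi^i$ be the entries of $\xi(t,q)$. Let $f$ be a function of $\theta$ and the data that vanishes where $\lambda$ does. If $f$ is $C^1$, respectively $C^2$, in $\theta$, then
$$\mathbb E[\xi^if/\lambda\mid\mathcal D(t)]=-\mathbb E[\partial_if/\lambda\mid\mathcal D(t)], \tag{A.7}$$
$$\mathbb E[(\xi^i\xi^l-\delta_{il}S(t,q))f/\lambda\mid\mathcal D(t)]=\mathbb E[\partial_i\partial_lf/\lambda\mid\mathcal D(t)]. \tag{A.8}$$
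Moreover,
$$\mathbb E[|\Xi(t)|^2\mid\mathcal D(t)]\le n\operatorname{tr}V(t)+C\,\mathbb E[1/\lambda\mid\mathcal D(t)]. \tag{A.9}$$

PROOF. We have $\partial_i\ell=\xi^i\ell$ and $\partial_i\partial_l\ell=(\xi^i\xi^l-\delta_{il}S(t,q))\ell$. The Laplacian of $\ell$ with respect to $A$ is $(|\Xi(t)|^2-n\operatorname{tr}V(t))\ell$. Integrate by parts, against $\lambda$ in the last case. The derivatives of a function vanish almost everywhere on its zero set, so $\{\lambda=0\}$ does not contribute. ■

## B Proof of Theorem 1

All sums are taken at $t=T$. Write $d=k-\bar k$, $\xi=\xi(T,\bar k)$ and $\sigma=\sqrt{\operatorname{tr}(G^\top VG)}$. Let $\chi$ be the indicator of the $\mathcal D(T)$-measurable event
$$\mathcal G=\Big\{\tfrac12TI\preceq V\preceq(1+\max_\Theta|\Gamma|)TI,\quad|\bar k|\le k_{\max}+1\Big\}.$$
Define
$$\zeta=V^{1/2}(d+G\xi/\sigma)\ \text{ on }\mathcal G,\qquad\zeta=0\ \text{ otherwise}.$$
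The following identity underlies all three theorems.

**Lemma 4.** Under (A.3),
$$\mathbb E[\chi\beta W]=\bar\gamma\sqrt T+\mathbb E[\beta|\zeta|^2]+O(1+\|\zeta\|_2).$$

PROOF. *Part 1: first estimates.* By (A.5) and (2), $\mathcal G$ contains $\{Y(T)\le cT\}$. Also $|\sigma-s\sqrt T|\le C\sqrt{Y(T)}$. To see this, bound the left side by $|\sigma^2-s^2T|/(s\sqrt T)$ if $Y(T)\le T$ and by $|\sigma^2-s^2T|^{1/2}$ otherwise. Finally, (A.8) with $f=\chi\lambda$ gives $\mathbb E[\chi|\xi|^2]\le n\,\mathbb EW+C$. Hence
$$\mathbb P(\mathcal G^c)\le CT^{-1/2},\qquad\|\sigma-s\sqrt T\|_2\le CT^{1/4},\qquad\|\chi\xi\|_2\le CT^{1/4}. \tag{B.1}$$
In particular $\|\zeta\|_2$ is finite.

*Part 2: terms linear in $d$.* Call a vector function $f$ of $\theta$ and the data *regular* if it vanishes outside $\mathcal G$, is $C^1$ in $\theta$, and satisfies $|f|\le C\sqrt\lambda$ and $|\nabla_\theta f|\le C$. For such $f$,
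$$\sqrt T\,\big|\mathbb E[f^\top d/\lambda]\big|\le C(1+\|\zeta\|_2). \tag{B.2}$$
Indeed, $\sqrt Td=\sqrt TV^{-1/2}\zeta-(\sqrt TG/\sigma)\xi$ on $\mathcal G$. The first term is handled by the Cauchy–Schwarz inequality, since $\|f/\lambda\|_2\le C$ by (A.6). The second contributes $O(1)$ by (A.7) and (A.6), since $\sqrt TG/\sigma$ and its $\theta$-derivatives are bounded on $\mathcal G$.

*Part 3: expansion of the square.* On $\mathcal G$,
$$\beta|\zeta|^2=\beta|d|_V^2+\sqrt T\,d^\top\Lambda\xi+\xi^\top\frac{\beta G^\top VG}{\sigma^2}\xi,\qquad\Lambda=\frac{2\beta VG}{\sigma\sqrt T}.$$
The matrix in the last term has trace $\beta$ and bounded $\theta$-derivatives. By (A.8), that term contributes $\mathbb E[\chi\beta S]+O(1)$.

Let $\Lambda_i$ be the columns of $\Lambda$. By (A.7), the middle term contributes
$$-\sqrt T\sum_i\mathbb E\big[\chi\Lambda_i^\top\partial_id+\chi\,d^\top\partial_i(\lambda\Lambda_i)/\lambda\big].$$
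Lemma 1(i) gives $\partial_id=G\mathbf 1_i-H[\mathbf 1_id^\top]$, and $\sqrt T\sum_i\Lambda_i^\top G\mathbf 1_i=2\beta\sigma$. The other terms are of the form (B.2). Using (2), we obtain
$$\mathbb E[\beta|\zeta|^2]=\mathbb E[\chi\beta W]-2\mathbb E[\chi\beta\sigma]+O(1+\|\zeta\|_2). \tag{B.3}$$

*Part 4: the mean of $\sigma$.* We have
$$2\sigma=2s\sqrt T+\frac{\operatorname{tr}\big(G^\top(V-T\Gamma)G\big)}{s\sqrt T}-\frac{(\sigma-s\sqrt T)^2}{s\sqrt T}.$$
Multiply by $\chi\beta$ and take expectations. By (B.1), the first and last terms give $\bar\gamma\sqrt T+O(1)$.

For the middle term, sum the outer products of $x_{t+1}=Fx_t+Bw_t+e_t$ and use $\sum x_tw_t=Vd$. On $\mathcal G$ this gives
$$(V-T\Gamma)-F(V-T\Gamma)F^\top=FVdB^\top+Bd^\top VF^\top+\mathcal R,$$
where
$$\mathcal R=BB^\top W-x_{T+1}x_{T+1}^\top+\sum_t\big[e_te_t^\top-I+(Fx_t+Bw_t)e_t^\top+e_t(Fx_t+Bw_t)^\top\big].$$
The sum is a martingale with second moment $O(T)$. With (A.2) and (A.3), $\mathbb E|\mathcal R|\le C\sqrt T$. The Lyapunov operator on the left has an inverse that is smooth in $\theta$, and $V/T$ is bounded on $\mathcal G$. The middle term therefore contributes $O(1)$ plus a term of the form (B.2). Substituting in (B.3) proves the lemma. ■

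Since $\beta\ge R$, Lemma 4 implies
$$\mathbb E[\beta W]\ge\bar\gamma\sqrt T+\tfrac R2\|\zeta\|_2^2-C, \tag{B.4}$$
and Theorem 1 follows. ■

## C Proof of Theorem 2

We assume (A.3). We also assume $L\le\sqrt T$, since otherwise $T^{2^{1-L}}$ is bounded and Theorem 1 suffices. In this appendix and the next, the index $j$ on a data sum or a $\sigma$-field refers to time $t_j$. For example, $y_j(q)=y(t_j,q)$.

Define the time average of the gains,
$$q_j=\frac1{t_j}\sum_{i\le j}(t_i-t_{i-1})k_i,$$
which is $\mathcal D_{j-1}$-measurable. Define also
$$\Phi_j(q)=\sqrt T(k-q)+g\,\xi_j(q),\qquad\alpha_j=1+\mathbb E|\Phi_j(q_{j+1})|\quad(0\le j\le L-1).$$
The proof has four parts.

- *Part 1* shows that $q_j$ nearly minimizes $S_j(\cdot)$, whatever the excitation.
- *Part 2* bounds the posterior scores.
- *Part 3* proves the backward recursion $\alpha_{j-1}\le C\alpha_j^2$.
- *Part 4* bounds $\alpha_0$ from below and $\alpha_{L-1}$ from above.

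Put $\tau_j=t_j+\sqrt T$ and $a_j=|q_{j+1}-q_j|$. We write $O_1(\sqrt T)$ for a term whose expected norm is at most $C\sqrt T$.

*Part 1.* Let $\delta_t=k_j-k$ in epoch $j$, so that $w_t=v_t-\delta_t^\top x_t$. Unless $t$ is the first instant of its epoch, $e_{t-1}$ is independent of $(v_t,\delta_t,x_t-e_{t-1})$, and so $\mathbb Ew_t^2\ge\mathbb E|\delta_t|^2$. The first instants contribute at most $CL$. Hence $\mathbb E\sum_t|\delta_t|^2\le C\sqrt T$. Jensen's inequality and the bound on the gains give
$$\|q_j-k\|_2\le CT^{1/4}\tau_j^{-1/2},\qquad\|a_j\|_2\le CT^{1/4}\tau_j^{-1/2}. \tag{C.1}$$

In epoch $j$, split $x_t=x_t'+x_t''$ with $x_t'=\sum_{t_{j-1}<i<t}F^{t-1-i}e_i$. Since $\tilde x_t-x_t'=F^{t-1-t_{j-1}}\tilde x_{t_{j-1}+1}$, inequality (A.2) gives $\mathbb E\sum_t|x_t''|^2\le C(\sqrt T+L)\le C\sqrt T$.

Given $\theta$, the process $x'$ in epoch $j$ is independent of $\mathcal D_{j-1}$. Thus $\mathbb E\sum_t|\delta_t|^2|x_t'|^2\le C\sqrt T$. From $v_t=w_t+\delta_t^\top(x_t'+x_t'')$ we then get $\mathbb E\sum_tv_t^2\le C\sqrt T$. Now write
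$$x_tw_t+\Gamma\delta_t=x_t''w_t-x_t'\delta_t^\top x_t''+\big[x_t'v_t-(x_t'x_t'^\top-\Gamma)\delta_t\big].$$
The first two terms sum to $O_1(\sqrt T)$ by the Cauchy–Schwarz inequality.

Consider the bracket summed over one epoch. Its second moment is at most $C\,\mathbb E\sum(v_t^2+|\delta_t|^2)$, with the sum over that epoch. This follows by conditioning on $(\theta,\mathcal D_{j-1})$, from (A.4) and the exponential decay of the covariances of $x'$. The sum over the epochs therefore has expected norm at most $C\sqrt L\,T^{1/4}\le C\sqrt T$. Consequently
$$\sum_{t\le t_j}x_tw_t=-t_j\Gamma(q_j-k)+O_1(\sqrt T).$$

By (A.5), $(V_j-t_j\Gamma)p=O_1(\sqrt T)$ for every bounded random vector $p$ with $\|p\|_2\le CT^{1/4}\tau_j^{-1/2}$. Since $y_j(q)=\sum_{t\le t_j}x_tw_t+V_j(q-k)$, we obtain
$$y_j(q_j)=O_1(\sqrt T) \tag{C.2}$$
and $y_j(q_{j+1})=t_j\Gamma(q_{j+1}-q_j)+O_1(\sqrt T)$. As $\Gamma\succeq I$ and $a_j$ is bounded,
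$$\tau_ja_j\le|y_j(q_{j+1})|+O_1(\sqrt T). \tag{C.3}$$

*Part 2.* For $q\in\{q_j,q_{j+1}\}$, (A.5) gives $S_j(q)\le2W+Ct_j|q-k|^2+CY_j$. By (C.1) and (A.8) with $f=\lambda$,
$$\|\xi_j(q)\|_2\le CT^{1/4}. \tag{C.4}$$
Define
$$\mu_j=\sqrt{\tau_j}+\mathbb E\big[\,|\Xi_j|+|\nabla\log\lambda|\ \big|\ \mathcal D_j\big].$$
By (A.9), (A.5) and (A.6),
$$\sqrt{\tau_j}\le\mu_j\le C\sqrt{\tau_j}+\eta_j,\qquad\|\eta_j\|_2\le CT^{1/4}, \tag{C.5}$$
where $\eta_j=C(Y_j+\mathbb E[1/\lambda\mid\mathcal D_j])^{1/2}$.

*Part 3.* Fix $1\le j\le L-1$ and condition on $\mathcal D_j$. Then $y=y_j(q_{j+1})$ is fixed, while $\Phi=\Phi_j(q_{j+1})$ and $\xi=\xi_j(q_{j+1})$ are functions of $\theta$. Take $\Delta$ from (A.1) for the pair $(\sqrt T,y)$. Put $h=1/\mu_j$ and $\theta'=\theta+(h\Delta\ \ 0)$. Since $\xi(\theta')=\xi(\theta)-h\Delta y$,
$$\Phi(\theta')-\Phi(\theta)=\sqrt T\big(k(\theta')-k(\theta)\big)-h\,g(\theta')\Delta y+\big(g(\theta')-g(\theta)\big)\xi(\theta).$$
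When both points lie in $\Theta$, it follows that
$$|\Phi(\theta)|+|\Phi(\theta')|+Ch|\xi(\theta)|\ge\kappa h(\sqrt T+|y|). \tag{C.6}$$

Let $\pi$ be the posterior density. We have $\nabla_A\pi=(\Xi_j+\nabla_A\log\lambda)\pi$, so
$$\int|\pi(\theta')-\pi(\theta)|\,d\theta\le h\int|\nabla_A\pi|\,d\theta\le1.$$
Thus $\min(\pi(\theta),\pi(\theta'))$ has integral at least $1/2$. Integrate (C.6) against this function and take expectations. Using $h\le T^{-1/4}$ and (C.4), we find
$$\mathbb E\big[(\sqrt T+|y|)/\mu_j\big]\le C\alpha_j. \tag{C.7}$$

This has two consequences. First, Jensen's inequality and $\mathbb E\mu_j\le C\sqrt{\tau_j}$ give
$$\sqrt{T/\tau_j}\le C\alpha_j. \tag{C.8}$$
Second, (C.3), (C.7) and (C.8) give $\mathbb E[\tau_ja_j/\mu_j]\le C\alpha_j$. By (C.1), (C.5) and (C.8), also $\mathbb E[\eta_ja_j]\le C\alpha_j$. Since (C.5) implies $\sqrt{\tau_j}\le C\tau_j/\mu_j+\eta_j$, we obtain $\sqrt{\tau_j}\,\mathbb Ea_j\le C\alpha_j$. Hence
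$$\mathbb E[\mu_ja_j]\le C\alpha_j,\qquad\sqrt T\,\mathbb Ea_j\le C\alpha_j^2 .$$

For any $q,q'$,
$$\Phi_j(q)-\Phi_j(q')=(\sqrt TI-g\,\Xi_j)(q'-q). \tag{C.9}$$
As $a_j$ is $\mathcal D_j$-measurable, this yields
$$\mathbb E|\Phi_j(q_j)|\le\alpha_j+\sqrt T\,\mathbb Ea_j+C\,\mathbb E[\mu_ja_j]\le C\alpha_j^2.$$
Finally, $q_j$ is $\mathcal D_{j-1}$-measurable, so the terms that epoch $j$ adds to $\xi_j(q_j)$ are martingale differences given $\theta$. Therefore
$$\Phi_{j-1}(q_j)=\mathbb E[\Phi_j(q_j)\mid\theta,\mathcal D_{j-1}], \tag{C.10}$$
and this also holds for $j=L$. We conclude that $\alpha_{j-1}\le C_*\alpha_j^2$ for a constant $C_*\ge1$.

*Part 4.* The gain $q_1$ is independent of $\theta$. Since $G\ne0$, the function $k$ is not constant on $\{\lambda>0\}$. Thus $\alpha_0\ge\sqrt T\,\mathbb E|k-q_1|\ge c\sqrt T$.

At the other end, (C.10) gives $\alpha_{L-1}\le1+\mathbb E|\Phi_L(q_L)|$. By (C.1) and (C.4), $\|\Phi_L(q_L)\|_2\le CT^{1/4}$. The event $\mathcal G^c$ therefore contributes $O(1)$, by (B.1).

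Let $b=\chi|q_L-\bar k|$. This variable is bounded and is at most $2|y_L(q_L)|/T$. So (C.2) gives $\mathbb Eb\le CT^{-1/2}$ and $\|b\|_2\le CT^{-1/4}$. By (C.9) and (C.5), replacing $q_L$ by $\bar k$ on $\mathcal G$ costs at most $\sqrt T\,\mathbb Eb+C\,\mathbb E[\mu_Lb]\le C$. On $\mathcal G$, in the notation of Appendix B,
$$\Phi_L(\bar k)=\sqrt TV^{-1/2}\zeta+g\,\xi\,\frac{\sigma-s\sqrt T}{\sigma}.$$
The last term contributes $O(1)$ by (B.1). Hence $\alpha_{L-1}\le C(1+\|\zeta\|_2)$.

The recursion gives $C_*\alpha_0\le(C_*\alpha_{L-1})^{2^{L-1}}$. It follows that $(1+\|\zeta\|_2)^2\ge cT^{2^{1-L}}$ with $c$ independent of $L$. Inserting this in (B.4) concludes the proof. ■

## D Proof of Theorem 3

We write $X=O_*(b)$ if $\|X\|_\nu\le C_\nu b$ for every $\nu<\infty$, uniformly in $T$, $L$ and the indices. By Hölder's inequality such bounds can be multiplied. An event is *negligible* if its probability is $O(T^{-\nu})$ for every $\nu$. We also define $\hat\theta_L$ and $\hat k_L$ from the complete data.

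- *Part 1* gives rough bounds.
- *Part 2* expands the estimated gains.
- *Part 3* bounds their increments, uniformly in $L$.
- *Part 4* bounds $\zeta$ and applies Lemma 4.

*Part 1.* By (1), $t_2\ge cT^{3/4}/\log T$. The excitation variance is thus at most 1 for large $T$. The common contraction property gives $x_t,u_t=O_*(1)$ and $\operatorname{tr}V_j\le C\sum_{t\le t_j}(v_t^2+|e_t|^2)$.

Let $z_t=(x_t^\top\ \ u_t)^\top$ and $Z_j=\sum_{t\le t_j}z_tz_t^\top$. Outside a negligible event, for all $j$,
$$ct_jI\preceq V_j\preceq Ct_jI,\qquad Z_j\succeq c\sqrt TI,\qquad S_1(\hat k_1)\le C_1t_1, \tag{D.1}$$
where $C_1$ depends only on $\Theta,Q,R$. The upper bounds follow from chi-square concentration.

For the lower bounds, $x_t$ is a predictable vector plus $e_{t-1}$. The cross terms in $V_j$ form a martingale, which is $O_*(\sqrt{t_j})$ by Burkholder's inequality. So $V_j\succeq(t_j-O_*(\sqrt{t_j}))I$. In epoch 1 the same argument applies to $(x_t,v_t)$, whose innovation is $(e_{t-1},v_t)$. The vector $z_t$ is a fixed invertible linear image of $(x_t,v_t)$, and $Z_j\succeq Z_1$.

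We choose $\varepsilon$ with $2C_1\varepsilon\le\min_\Theta s$. The positive part in Algorithm 1 is then inactive under (D.1).

Let $U_j=|(\hat\theta_j-\theta)Z_j^{1/2}|$, and let $\ell$ be the likelihood at time $t_j$. Since $\hat\theta_j$ maximizes $\ell$ on the convex set $\Theta$, we have $\ell(\hat\theta_j)\ge\ell(\theta)e^{U_j^2/2}$. By log-concavity, $\ell((\theta+\hat\theta_j)/2)\ge\ell(\theta)e^{U_j^2/4}$. Integrate over $\theta\in\Theta$, change variables to the midpoint, which lies in $\Theta$, and then integrate over the data. This gives
$$\mathbb Ee^{U_j^2/4}\le2^{n(n+1)}\sup\lambda\cdot\operatorname{vol}\Theta. \tag{D.2}$$

By (D.1), (D.2) and the boundedness of $\Theta$, we have $\hat\theta_j-\theta=O_*(T^{-1/4})$. Hence $\hat\theta_j$ is interior to $\Theta$ outside a negligible event.

In epoch $j+1$, $w_t=v_t+(k-\hat k_j)^\top x_t$. Together with $t_1\le2\sqrt T$ and $\sum v_t^2=O_*(\sqrt T)$, this gives $W=O_*(\sqrt T)$ and $Y(T)=O_*(\sqrt T)$. So (A.3) holds. By Part 1 of Lemma 4, $\mathcal G^c$ is negligible and $\sigma=s\sqrt T+O_*(T^{1/4})$.

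From now on we discard the union of these $O(L)$ negligible events, and $O_*$ refers to variables multiplied by the indicator of its complement. Since $W$ and $|\zeta|^2$ are $O_*(T^2)$ without this indicator, their expectations change by $O(1)$ at most.

*Part 2.* Write $S_j=S_j(\bar k_j)\ge c\sqrt T$ and $\xi_j=\xi_j(\bar k_j)$. Put $b_j=\hat B_j-B$ and $\Delta_j=\hat A_j-A-b_j\bar k_j^\top$. Then
$$(\hat\theta_j-\theta)z_t=\Delta_jx_t+b_j(u_t+\bar k_j^\top x_t),$$
and the two regressors are orthogonal over $t\le t_j$. The normal equations and the definition of $U_j$ give
$$\Delta_jV_j=\Xi_j,\qquad S_jb_j=\xi_j,\qquad U_j^2=|\Delta_jV_j^{1/2}|^2+S_j|b_j|^2 .$$
In particular, for every vector $q$,
$$|\Xi_jq|\le U_j|q|_{V_j},\qquad|b_j|\le U_j/\sqrt{S_j}. \tag{D.3}$$
Since $|\bar k_j-k|_{V_j}^2\le W$, we have
$$\hat A_j-A-b_jk^\top=\Delta_j+b_j(\bar k_j-k)^\top=O_*(t_j^{-1/2}).$$
Lemma 1(i) and Taylor's formula, whose remainder is $O_*(T^{-1/2})$, give
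$$\hat k_j-k=Gb_j+O_*(t_j^{-1/2}). \tag{D.4}$$

*Part 3.* For $1\le j\le L-1$, put $p_j=y_{j+1}(\hat k_j)$ and $E_j=S_{j+1}(\hat k_j)$. In epoch 2, $u_t+\hat k_1^\top x_t=v_t$. The martingale $\sum x_tv_t$ over this epoch is $O_*(T^{1/4})$, and $\sum v_t^2$ differs from its conditional mean by $O_*(\sqrt{T/(t_2-t_1)})$. The choice of the variance therefore gives
$$p_1=O_*(\sqrt T),\qquad E_1=s\sqrt T+O_*(T^{1/4}). \tag{D.5}$$

For $j\ge2$, $u_t+\hat k_j^\top x_t=0$ throughout epoch $j+1$. Hence
$$p_j=y_j(\hat k_j),\qquad E_j=S_j(\hat k_j),\qquad\xi_{j+1}(\hat k_j)=\xi_j(\hat k_j). \tag{D.6}$$
For $1\le j\le L-2$, this yields the exact relations
$$p_{j+1}-p_j=V_{j+1}(\hat k_{j+1}-\hat k_j),\qquad E_{j+1}-E_j=(p_j+p_{j+1})^\top(\hat k_{j+1}-\hat k_j). \tag{D.7}$$

We claim that, for $1\le j\le L-1$,
$$\sqrt{t_j}\,|\hat k_{j+1}-\hat k_j|\le C(U_j+U_{j+1})\frac{|p_j|}{\sqrt T}+M_j,\qquad M_j=O_*(1). \tag{D.8}$$
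For $j=1$, this follows from $\hat k_2-\hat k_1=O_*(T^{-1/4})$. For $j\ge2$, let $\psi=|p_j|_{V_j^{-1}}\le C|p_j|/\sqrt{t_j}$. By (D.6) and $V_{j+1}\succeq V_j$,
$$|\hat k_j-\bar k_j|_{V_j}=\psi,\qquad|\hat k_j-\bar k_{j+1}|_{V_{j+1}}\le\psi,\qquad0\le S_{j+1}-S_j\le\psi^2 .$$
Moreover $\xi_{j+1}-\xi_j=\Xi_{j+1}(\bar k_{j+1}-\hat k_j)-\Xi_j(\bar k_j-\hat k_j)$, whose norm is at most $(U_j+U_{j+1})\psi$ by (D.3). Since $S_{j+1}-S_j\le\psi\sqrt{S_{j+1}}$,
$$|b_{j+1}-b_j|=\frac{|\xi_{j+1}-\xi_j-(S_{j+1}-S_j)b_j|}{S_{j+1}}\le\frac{(2U_j+U_{j+1})\psi}{S_j}.$$
With (D.4), this proves (D.8).

Insert (D.8) in (D.7), and use $V_{j+1}\preceq C\omega_j\sqrt{Tt_j}\,I$. For $j\le L-2$,
$$|p_{j+1}|\le\big(1+C\omega_j(U_j+U_{j+1})\big)|p_j|+C\omega_jM_j\sqrt T .$$
Therefore
$$\max_j|p_j|\le\Big(|p_1|+C\sqrt T\sum_{j\le L-2}\omega_jM_j\Big)\exp\Big(C\sum_{j\le L-2}\omega_j(U_j+U_{j+1})\Big).$$
These weights $\omega_j$ sum to less than 1. By convexity and (D.2), the exponential is $O_*(1)$, uniformly in $L$. We conclude that
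$$p_j=O_*(\sqrt T),\qquad\hat k_{j+1}-\hat k_j=O_*(t_j^{-1/2}),\qquad1\le j\le L-1. \tag{D.9}$$

*Part 4.* By (D.7) and (D.9), $E_{j+1}-E_j=O_*(\sqrt{T/t_j})$. These bounds sum to at most $\sqrt{T/t_1}+L\sqrt{T/t_2}\le CT^{1/4}$. With (D.5),
$$S_L=E_{L-1}-|p_{L-1}|_{V_L^{-1}}^2=s\sqrt T+O_*(T^{1/4}),$$
so $S_L/\sigma-1=O_*(T^{-1/4})$. Since $\hat k_{L-1}-\bar k=V_L^{-1}p_{L-1}$ and $\xi=S_Lb_L$,
$$d+\frac{G\xi}\sigma=(k-\hat k_L+Gb_L)+(\hat k_L-\hat k_{L-1})+V_L^{-1}p_{L-1}+Gb_L\Big(\frac{S_L}\sigma-1\Big).$$
The second term is $O_*(t_{L-1}^{-1/2})$ and the others are $O_*(T^{-1/2})$. Hence $\|\zeta\|_2^2\le CT/t_{L-1}$.

Finally, (1) gives $\log_2(T/t_{j+1})\le\frac12\log_2(T/t_j)+L-1-j$. Iterating and using $\sum_{i\ge1}i2^{1-i}=4$, we get $T/t_{L-1}\le(16/\varepsilon)T^{2^{1-L}}$. Lemmas 4 and 2 conclude the proof. ■

## E Proof of Proposition 1

Let $\mathcal E$ be the total excitation energy of a feasible design, and let $L=T/N$. By (12) and Theorem 1 of [3], the regret predicted for this design is
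$$\beta\mathcal E+N\sum_{j=1}^{L-1}\tfrac12\operatorname{tr}(\mathbf W\mathcal I_{j+1}^{-1}).$$
Here $\mathbf W$ is the Hessian of the average cost of the CE gain, and $\mathcal I_{j+1}$ is the information matrix after $j$ epochs under the gain $k$.

Use the coordinates $\Delta=\dot A-\dot Bk^\top$ and $\dot B$. The quadratic form of $\mathbf W/2$ is $\beta|H[\Delta]+G\dot B|_\Gamma^2$. Each sample adds the stationary mean of $|\Delta x+\dot Bv|^2$ to the information. Bound $\mathbf P_{init}^{-1}$ by a multiple of the identity. The quadratic form of $\mathcal I_{j+1}$ is then at most a positive definite form
$$\operatorname{tr}(\Delta V\Delta^\top)+2\dot B^\top\Delta y+S|\dot B|^2=S|b|^2+\operatorname{tr}\big(\Delta(V-yy^\top/S)\Delta^\top\big).$$
In this display $b=\dot B+\Delta y/S$, and $V,y,S$ are deterministic with $S\le\mathcal E+C$ and $\operatorname{tr}V\le C(jN+\mathcal E)$.

Under the centered Gaussian law with this precision, $b$ and $\Delta$ are independent. The covariance of $b$ is $I/S$, and that of $\Delta$ is at least $I/\operatorname{tr}V$. Moreover
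$$H[\Delta]+G\dot B=Gb+\big(H[\Delta]-G\Delta y/S\big).$$
By Lemma 1(ii) and the choice of the radius, the last bracket has norm at least $\kappa$ at some coordinate matrix. Since $\Gamma\succeq I$,
$$\tfrac12\operatorname{tr}(\mathbf W\mathcal I_{j+1}^{-1})\ge\frac{\beta s^2}{\mathcal E+C}+\frac c{jN+\mathcal E}.$$
The predicted regret is therefore at least
$$\beta\mathcal E+\frac{\beta s^2(T-N)}{\mathcal E+C}+c\log\frac{T+\mathcal E}{N+\mathcal E}.$$
If $\beta\mathcal E\ge(\gamma+1)\sqrt T$, the first term suffices. Otherwise, since $N\le\sqrt T$, the first two terms add up to at least $\gamma\sqrt T-C$ and the logarithm is at least $\frac12\log T-C$. ■
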